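# A Sharp Bound on the Price of Closed-Loop Sparsity for Decoupled Subsystems with Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the performance lost when the non-convex design of a sparse controller is replaced by the convex design of sparse closed loops. The subsystems lie on the torus $\mathbb Z_N^d$, are decoupled in open loop, and are driven by independent unit white noises that enter with the controls. The control penalty is uniform and the quadratic state penalty is arbitrary. We compare closed loops of band size $L$ with all mean-square stabilizing laws, including nonlinear ones, in which each subcontroller measures the states within distance $M$ and receives no other messages. When $L+2M+1$ divides $N$, the optimal closed-loop design costs at most $(1+\frac{2M}{L+1})^d$ times as much as any such law. This constant is best possible: it is approached by spatially-invariant plants of growing subsystem order under static linear feedback. We also treat first-order consensus and vehicular platoons with a local error objective, on a ring with $N\ge4M$. There, closed loops of band size $M$ exceed the centralized cost per site by order $M^{-2}$ and $M^{-3/2}$ respectively, and no law of sensing radius $M$ improves these orders.

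## I. Introduction

We consider state-feedback design for spatially distributed systems in which each subcontroller measures only nearby subsystems. This problem is generally non-convex. Its information structure is also nonclassical, since a subcontroller can move its own subsystem in order to signal to its neighbors. Under such structures nonlinear laws can outperform linear ones [4], even by an unbounded factor [5].

System Level Synthesis (SLS) [3] avoids these difficulties by constraining the closed-loop mappings instead of the controller. For decoupled subsystems, Jensen and Bamieh [1] parameterized the banded closed loops explicitly and reduced the $\mathcal H_2$ design to model matching. They stress that this differs from constraining the controller itself. This raises the question of how much better one could do by solving the harder problem.

The main contribution of this paper is an exact worst-case answer for decoupled subsystems whose disturbances enter with the controls. Both applications in [1] have this form. On a torus whose side is a multiple of $L+2M+1$, closed loops of band size $L$ lose at most the factor

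$$\kappa:=\Big(1+\frac{2M}{L+1}\Big)^d \tag{1}$$

against every stabilizing law of sensing radius $M$. No smaller constant holds for all plants in this class. On a ring with $L=M$ the factor is $(3M+1)/(M+1)<3$, and it is $2$ for nearest neighbors.

The closest earlier comparison is [2], where closed-loop design is shown to be infinitely worse than structured controller design under an additional relative measurement constraint. We do not impose that constraint. Exponentially small gaps to the *centralized* optimum are known for truncated gains [6] and for localized SLS [7]. Those results assume local costs and uniform detectability, and we assume neither. The limitations of local feedback found in [8], [9] concern linear controllers.

Information-theoretic lower bounds have given constant-factor guarantees for Witsenhausen's problem [10] and for a scalar plant with two controllers [11]. Lower bounds obtained by enlarging the information structure appear in [12]. We know of no earlier bound against nonlinear local feedback that is uniform in the network size, the subsystem dynamics and the state penalty.

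Our argument uses three existing ideas. Control energy is a relative entropy on path space [13], a fact applied in [14] to agents that observe only themselves (see also [15]). Locally interacting diffusions form a second-order Markov random field on path space [16]. Finally, we average over shifted block decompositions, as in Baker's technique [17].

Sections II and III set up the problem. Section IV proves the bound, and Section V shows that it is sharp. Section VI bounds the excess over the centralized cost for consensus and vehicular platoons.

## II. Notation & Preliminaries

The spatial domain is $\mathcal G=\mathbb Z_N^d$, and $|n-m|$ is the largest cyclic distance among the $d$ coordinates. A matrix or transfer matrix partitioned by sites has *band size* $L$ if its $(n,m)$ block vanishes for $|n-m|>L$. We write $\overline{\mathcal R}_s$ for the stable, strictly proper, rational transfer matrices. The squared $\mathcal H_2$ norm is normalized to equal the steady-state output variance under unit white noise. For signals, $\|\cdot\|$ is the norm of $L^2[0,T]$.

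Let $D(P\|W)$ denote relative entropy. For every measurable $F\ge0$, the Gibbs variational inequality states that

$$\mathbb E_PF+2D(P\|W)\ \ge\ -2\log\mathbb E_We^{-F/2}. \tag{2}$$

If $g$ is a centered Gaussian element of $L^2[0,T]$ and $h\in L^2[0,T]$ is deterministic, then

$$\mathbb E\,e^{-\|g-h\|^2/2}\le\mathbb E\,e^{-\|g\|^2/2}. \tag{3}$$

This is a case of Anderson's inequality. In an eigenbasis of the covariance, the left side is a product of factors $(1+\sigma_i^2)^{-1/2}\exp(-h_i^2/(2+2\sigma_i^2))$.

## III. Problem Formulation

### A. Decoupled Dynamics

The plant is

$$dx_n=A^{(n)}x_n\,dt+B^{(n)}(u_n\,dt+dw_n),\quad x_n(0)=0,\qquad z=\begin{bmatrix}Cx\\u\end{bmatrix}. \tag{4}$$

The $w_n$, $n\in\mathcal G$, are independent standard vector Brownian motions, and each pair $(A^{(n)},B^{(n)})$ is stabilizable. We write $A,B$ for the block diagonal matrices. The matrix $C$ is arbitrary and $Q:=C^TC$. Spatial invariance is not assumed. A control weight $\gamma>0$ is handled by replacing $C$ with $C/\gamma$ and multiplying all costs by $\gamma^2$.

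### B. Closed-Loop Design

The optimal cost of the problem studied in [1] is

$$\begin{aligned}J_{\rm cl}(L):=\inf\ &\left\|\begin{bmatrix}C\Phi^x\\ \Phi^u\end{bmatrix}B\right\|_{\mathcal H_2}^2\\ \text{s.t. }&(sI-A)\Phi^x-B\Phi^u=I,\\ &\Phi^x,\Phi^u\in\overline{\mathcal R}_s\text{ have band size }L.\end{aligned} \tag{5}$$

The affine constraint characterizes the stabilized closed loops [3]. For a spatially-invariant plant, averaging over translations shows that requiring $\Phi^x,\Phi^u$ to be spatially-invariant does not change the value.

### C. Local Feedback

**Definition 3.1.** A control law $\mu$ has *sensing radius* $M$ if each $u_n(t)=\mu_n(t,x)$ is a causal (progressively measurable) functional of the paths $\{x_m:|m-n|\le M\}$. It is *admissible* if the closed loop has a weak solution with $\mathbb E\|u\|^2<\infty$ for every $T$ and with $\sup_t\mathbb E|x(t)|^2<\infty$. Its cost is

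$$J(\mu):=\liminf_{T\to\infty}\tfrac1T\,\mathbb E\|z\|^2 .$$

We let $J_{\rm loc}(M)$ be the infimum of $J(\mu)$ over admissible laws of sensing radius $M$.

These laws may be nonlinear and time-varying, with unlimited gain and memory. They include every stabilizing LTI controller whose transfer matrix has band size $M$, for which $J$ is the squared $\mathcal H_2$ norm. They do not include explicit exchange of controller states, which the structured realizations of [1], [2] allow.

### D. Block Costs

For $U\subseteq\mathcal G$, let $A_U,B_U$ describe the subsystems in $U$, and let $C_U$ consist of the corresponding columns of $C$. Given a weight $R\succeq0$, consider

$$\dot\Pi=A_U^T\Pi+\Pi A_U-\Pi B_UB_U^T\Pi+R,\qquad\Pi(0)=0.$$

By stabilizability, $\Pi(t)$ increases to a solution $\Pi_\infty$ of the algebraic Riccati equation. Define

$$\phi_U(R):=\operatorname{tr}(B_U^T\Pi_\infty B_U),\qquad\phi(U):=\phi_U(Q_{UU}).$$

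If $(R,A_U)$ is detectable, the LQR feedback $u_U=-B_U^T\Pi_\infty x_U$ is stabilizing and has cost $\phi_U(R)$ [18].

## IV. A Lower Bound for Local Feedback

Fix a horizon $T$ and let $y_n(t):=\int_0^tu_n\,d\tau+w_n(t)$. By (4), the path $x_n$ is a causal, continuous, linear function of the path $y_n$ alone. We regard $x$ and $\mu$ as functions of $y$. Let $P$ be the law of $y$ in closed loop, and let $W$ be Wiener measure, the law of $y$ in open loop. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** Let $Z_U(R):=\mathbb E_W\exp(-\frac12\int_0^Tx_U^TRx_U\,dt)$. Then $-\frac2T\log Z_U(R)\to\phi_U(R)$ as $T\to\infty$.

We call sets $U_1,\dots,U_k\subseteq\mathcal G$ *separated* if their pairwise distances exceed $2M$. We write $U^c$ for the complement of their union.

**Lemma 4.2.** Let $\mu$ be admissible with sensing radius $M$. Then

(a) $2D(P\|W)=\mathbb E\|u\|^2$;

(b) if $U_1,\dots,U_k$ are separated, the paths $y_{U_1},\dots,y_{U_k}$ are conditionally independent given the path $y_{U^c}$.

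These are the facts from [13] and [16] mentioned in the introduction. We include a proof because we assume nothing of $\mu$ beyond admissibility.

The following theorem shows that separated blocks cannot lower their total cost by signaling to one another.

**Theorem 4.3.** For the plant (4) and any separated sets $U_1,\dots,U_k$,

$$J_{\rm loc}(M)\ \ge\ \sum_{j=1}^k\phi(U_j).$$

*Proof:* Let $P_j$ be the conditional law of $y_{U_j}$ given $y_{U^c}$, and let $m_j:=\mathbb E[x_{U_j}\mid y_{U^c}]$. Then

$$Cx-\mathbb E[Cx\mid y_{U^c}]=\sum_jC_{U_j}(x_{U_j}-m_j).$$

By Lemma 4.2(b) the summands are orthogonal, so

$$\mathbb E\|Cx\|^2\ge\sum_j\mathbb E\|C_{U_j}(x_{U_j}-m_j)\|^2. \tag{6}$$

The measure $W$ is a product over sites. Lemma 4.2 and the chain rule for relative entropy therefore give

$$\mathbb E\|u\|^2=2D(P\|W)\ge2\sum_j\mathbb E\,D(P_j\|W_{U_j}). \tag{7}$$

Now fix $y_{U^c}$, so that $m_j$ is deterministic. By (2) and then (3),

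$$\mathbb E_{P_j}\|C_{U_j}(x_{U_j}-m_j)\|^2+2D(P_j\|W_{U_j})\ge-2\log Z_{U_j}(Q_{U_jU_j}).$$

Adding (6) and (7) yields $\mathbb E\|z\|^2\ge-2\sum_j\log Z_{U_j}(Q_{U_jU_j})$. Divide by $T$ and apply Lemma 4.1. ∎

The same block costs bound the closed-loop design from above. This gives our main inequality.

**Theorem 4.4.** Consider the plant (4), and let $p:=L+2M+1\le N$. Then

$$J_{\rm cl}(L)\le\left(\frac{N}{(L+1)\lfloor N/p\rfloor}\right)^dJ_{\rm loc}(M).$$

The factor equals $\kappa$ when $p$ divides $N$, and it tends to $\kappa$ as $N\to\infty$.

*Proof:* For $n\in\mathcal G$ let $U_n:=n+\{0,\dots,L\}^d$. Fix $\epsilon>0$, and let $\phi^\epsilon$ denote block costs for the weight $Q+\epsilon I$. Let $\Phi_n=(\Phi^x_n,\Phi^u_n)$ be the stable LQR closed loop of the block $U_n$ for this weight, extended by zeros. It has band size $L$, and $(sI-A)\Phi_n^x-B\Phi_n^u$ is the coordinate projection onto the states in $U_n$.

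Each site lies in $(L+1)^d$ of these cubes. Hence $\Phi:=(L+1)^{-d}\sum_n\Phi_n$ is feasible for (5). Each block column of $\Phi$ is the average of $(L+1)^d$ block columns of the $\Phi_n$. By convexity of the squared norm,

$$J_{\rm cl}(L)\le(L+1)^{-d}\sum_n\phi^\epsilon(U_n). \tag{8}$$

Put $k=\lfloor N/p\rfloor$. For each $n$, the cubes $U_{n+pa}$ with $a\in\{0,\dots,k-1\}^d$ are at pairwise distance at least $p-L=2M+1$. Apply Theorem 4.3 to this family with weight $Q+\epsilon I$, and sum over $n$. Every admissible $\mu$ of sensing radius $M$ then satisfies

$$k^d\sum_n\phi^\epsilon(U_n)\le N^d\Big(J(\mu)+\epsilon\sup_t\mathbb E|x(t)|^2\Big). \tag{9}$$

Combine (8) and (9), and let $\epsilon\to0$. ∎

**Remark 1.** The proof also limits the benefit of nonlinearity. Let $L=M$, and let both $M+1$ and $3M+1$ divide $N$. The cubes $U_n$ split into $(M+1)^d$ tilings of $\mathcal G$. Running the block LQR on each tile gives a static controller of band size $M$, and the best tiling costs at most the right side of (8). So the infimal cost of static linear laws of sensing radius $M$ is at most $\big(\frac{3M+1}{M+1}\big)^dJ_{\rm loc}(M)$.

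## V. Sharpness: Locally $r$th Order Systems

Our examples are built from scalar *agents* $\xi_i^{(r)}=u_i+\dot w_i$, each with state $(\xi_i,\dots,\xi_i^{(r-1)})$. A site may hold several agents. In this section and the next, $C$ acts on the positions $\xi$ only, and we identify it with that matrix.

Let $b(s)$ be the Butterworth polynomial, which is monic and Hurwitz with $|b(\mathrm j\omega)|^2=1+\omega^{2r}$. Put

$$k(s):=b(s)-s^r,\qquad H:=k/b,\qquad c_r:=\|1/b\|_{\mathcal H_2}^2+\|H\|_{\mathcal H_2}^2.$$

For one agent with penalty $\xi^2+u^2$, the LQR is $u=-k(s)\xi$ and its cost is $c_r$ [18]. By rescaling time, the penalty $q\xi^2+u^2$ has infimal cost $c_rq^{1/(2r)}$. For $q=0$ this is approached by slow stabilizing feedback. Since $1-H=s^r/b$, the maximum principle gives

$$|1-H(s)|\le1,\qquad|H(s)|\le2\qquad(\operatorname{Re}s\ge0). \tag{10}$$

**Lemma 5.1.** For a plant made of such agents, let $S(i)$ be the set of agents within distance $L$ of agent $i$. Then

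$$J_{\rm cl}(L)=c_r\sum_i\Big[\big(C_{S(i)}^TC_{S(i)}\big)^{1/(2r)}\Big]_{ii}.$$

*Proof:* As usual in SLS, (5) separates by columns. Columns not selected by $B$ do not affect the cost, and they can be filled in using local stabilizing feedback. The column excited by $w_i$ is a trajectory of the agents in $S(i)$ with $\xi^{(r-1)}(0)=e_i$ and all lower derivatives zero. Take an orthonormal eigendecomposition $C_{S(i)}^TC_{S(i)}=\sum_aq_av_av_a^T$. In these coordinates the column problem splits into scalar problems with infimal costs $(v_a^Te_i)^2c_rq_a^{1/(2r)}$. ∎

Let $\lambda_i$ be the $(i,i)$ entry of the orthogonal projection onto the row space of $C_{S(i)}$. For fixed $C$, Lemma 5.1 gives

$$J_{\rm cl}(L)/c_r\ \longrightarrow\ \sum_i\lambda_i\qquad(r\to\infty). \tag{11}$$

Any example on a box $\{1,\dots,\ell\}^d$ can be made spatially-invariant by *replication*: for $N\ge2\ell$, place an independent copy at each of its $N^d$ translates in $\mathcal G$. Every site then holds one agent of each type, and $C^TC$ is block diagonal across copies. Both $J_{\rm cl}(L)$ and the cost of a replicated controller are multiplied by $N^d$.

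### A. The Constant Cannot Be Improved

**Theorem 5.2.** Let $d\ge1$, $L\ge0$, $M\ge0$ and $\kappa'<\kappa$. For every sufficiently large $N$ there are a spatially-invariant plant (4) with $C$ of band size $M$, and a stabilizing static spatially-invariant controller $K$ of band size $M$, such that

$$J_{\rm cl}(L)>\kappa'J(K).$$

The subsystems depend on $d,L,M,\kappa'$ but not on $N$.

In the construction, a few *leaders* regulate the output on behalf of many *followers*, whose influence on the output is weak. Each leader's correction slightly disturbs the outputs of nearby leaders, so the response spreads. A banded closed loop must stop this spreading, and then each follower costs as much as a leader.

*Proof:* Fix a small $\epsilon>0$. We begin with $d=1$.

*Step 1: a generic banded matrix.* At each of the sites $1,\dots,\ell$ place $L+1$ leaders and $2M$ followers. There is one output row for each leader, located at that leader's site. Let $I_0=[\,I\ \ 0\,]$ select the leaders.

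Call a site $n$ *interior* if $L+M<n\le\ell-L-M$. For such $n$, let $\mathcal I_n$ consist of the leaders at sites in $[n-L,n+L]$ and the followers at sites in $[n-L,n]$. We claim that, for a generic matrix of band size $M$, the columns in $\mathcal I_n$ are linearly independent.

There are $(L+1)(2L+2M+1)$ such columns, and equally many rows at sites in $[n-L-M,n+L+M]$. Order both by site. For $0\le t\le2L$, the columns at site $n-L+t$ have positions in

$$\big((L+1)t,\ (L+1)(t+2M+1)\big],$$

because $\mathcal I_n$ contains only $2M(L+1)$ followers. These are exactly the positions of the rows within distance $M$ of that site. So the diagonal of this square submatrix lies inside the band, and its determinant is a nonzero polynomial in the free entries.

This proves the claim. Since there are finitely many interior sites, we may choose $C^0$ of band size $M$ with operator norm $\|C^0-I_0\|\le\epsilon$ such that independence holds for all of them.

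*Step 2: grading the followers.* Number the followers $1,2,\dots$ from left to right. For $0<\eta<1$, obtain $C$ from $C^0$ by multiplying the column of follower $f$ by $\eta^f$. We still have $\|C-I_0\|\le\epsilon$.

Let $i$ be any agent at an interior site $n$, so that $i\in\mathcal I_n$. By Step 1 there is a vector $a$, independent of $\eta$, such that $a^TC^0$ equals $1$ at $i$ and $0$ on the rest of $\mathcal I_n$. The remaining agents of $S(i)$ are followers to the right of $n$. Their scale factors are at most $\eta$ times that of $i$, where leaders have scale factor $1$. Dividing $a^TC_{S(i)}$ by the scale factor of $i$ therefore gives $e_i^T+O(\eta)$. Hence $\lambda_i\to1$ as $\eta\to0$. Taking $\ell$ large and then $\eta$ small, we obtain

$$\sum_i\lambda_i\ge(1-\epsilon)(L+2M+1)\ell .$$

*Step 3: higher dimensions.* Take $d$-tuples of agents as the new agents, and tuples of leaders as the new leaders. Replace $C$ and $I_0$ by their $d$th Kronecker powers. The band size is still $M$. The sets $S(i)$ are Cartesian products, so the numbers $\lambda_i$ multiply. With $\nu=((L+1)\ell)^d$ leaders,

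$$\sum_i\lambda_i\ge(1-\epsilon)^d\kappa\nu,\qquad\|C-I_0\|\le\epsilon':=(1+\epsilon)^d-1. \tag{12}$$

We take $\epsilon$ small enough that $\epsilon'<1/2$.

*Step 4: the controller.* Use subscripts $1$ and $2$ for leaders and followers. Write $C=[\,I+\Delta\ \ \ C_2\,]$ and $v=C\xi$. For $\delta>0$ set

$$u_1=-k(s)v,\qquad u_2=-\delta^rk(s/\delta)\,\xi_2 .$$

Since $k$ has degree $r-1$, this is a static state feedback $K$ of band size $M$.

The followers are stable, with $u_2=-H(s/\delta)\dot w_2$. Each has control cost at most $\delta c_r$. Choose $\delta$, independently of $r$, so that their total is at most $\epsilon\nu c_r$.

The characteristic polynomial of the leaders is

$$\det\big(s^rI+k(I+\Delta)\big)=b^\nu\det(I+H\Delta).$$

It is Hurwitz, because $\|H\Delta\|\le2\epsilon'<1$ on the closed right half plane by (10). Moreover,

$$\begin{bmatrix}v\\u_1\end{bmatrix}=\begin{bmatrix}b^{-1}I\\-HI\end{bmatrix}(I+H\Delta)^{-1}C\begin{bmatrix}\dot w_1\\(1-H(s/\delta))\dot w_2\end{bmatrix}.$$

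The matrix $C$ has $\nu$ rows and norm at most $1+\epsilon'$. Using (10) at each frequency, we obtain for every $r$

$$J(K)\le c_r\nu\left[\Big(\frac{1+\epsilon'}{1-2\epsilon'}\Big)^2+\epsilon\right]. \tag{13}$$

By (11)–(13), $J_{\rm cl}(L)>\kappa'J(K)$ once $\epsilon$ is small and then $r$ is large. Replication completes the proof. ∎

### B. Limits of the Comparison

The first example shows that Theorem 4.4 has no converse. The exchange of controller states in an SLS implementation can be worth an arbitrarily large factor.

**Example 5.1.** Fix $M$. Place one agent at each of the sites $1,\dots,\ell$, and let $C=[\,\eta\ \ \eta^2\ \cdots\ \eta^\ell\,]$ with $\eta=1/\ell$. Replicate on a ring whose size is a multiple of $2M+1$.

For $L=1$ we have $\lambda_i\le\eta^2$ for all $i\ge2$. By (11), $\lim_{r\to\infty}J_{\rm cl}(1)/(Nc_r)\le2$. On the other hand, the agents at one site belong to different copies, so $\phi(\{n\})=c_r\sum_i\eta^{i/r}$. Theorem 4.3, applied to sites spaced $2M+1$ apart, gives

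$$\liminf_{r\to\infty}\frac{J_{\rm loc}(M)}{Nc_r}\ge\frac{\ell}{2M+1}.$$

Thus $J_{\rm loc}(M)/J_{\rm cl}(1)$ is unbounded over spatially-invariant plants (4).

The second example shows that the assumption of matched disturbances cannot simply be dropped. Undisturbed actuators let subsystems relay information almost for free.

**Example 5.2.** On the sites $0,\dots,L+1$, let $\dot x_0=u_0+\dot w$ and $\dot x_n=u_n$ for $n\ge1$. Penalize the controls and the output $v=x_0-x_{L+1}/\delta$. With closed-loop band size $L$, the disturbance cannot reach $x_{L+1}$, so the cost is at least the scalar LQR cost $1$.

Now use the nearest neighbor law

$$u_0=-\delta x_0,\qquad u_1=x_0-x_1/\delta,\qquad u_n=(x_{n-1}-x_n)/\delta\quad(n\ge2).$$

Then $x_0=\dot w/(s+\delta)$ and $x_n=\delta(1+\delta s)^{-n}x_0$ for $n\ge1$. Each control has variance at most $\delta/2$. On the imaginary axis,

$$|1-(1+\delta s)^{-L-1}|\le(L+1)\left|\frac{\delta s}{1+\delta s}\right|,$$

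so $v$ has variance at most $(L+1)^2\delta/2$. The cost tends to zero with $\delta$.

## VI. Applications

We apply the method to the two applications of [1] with the local error objective. On the ring $\mathbb Z_N$, let

$$\xi_n^{(r)}=u_n+\dot w_n,\qquad z_n=\begin{bmatrix}\xi_n-\xi_{n-1}\\u_n\end{bmatrix}. \tag{14}$$

The case $r=1$ is consensus of first-order subsystems, and $r=2$ is the vehicular platoon. Here $C^TC$ is the ring Laplacian $\Lambda$, and the centralized optimal cost is

$$J_*=\phi(\mathcal G)=c_r\operatorname{tr}\Lambda^{1/(2r)}.$$

For these plants $J_{\rm cl}(M)$ is close to $J_*$, so the relevant quantity is the excess cost.

**Theorem 6.1.** There are absolute constants $c',c''>0$ such that, for the plant (14) with $r\in\{1,2\}$, $M\ge1$ and $N\ge4M$,

$$c'M^{-1-1/r}\le\frac{J_{\rm cl}(M)-J_*}{N}\le c''M^{-1-1/r}, \tag{15}$$

$$\frac{J_{\rm loc}(M)-J_*}{N}\ge c'M^{-1-1/r}. \tag{16}$$

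*Proof:* See Appendix B. ∎

Thus even the *excess* cost of the closed-loop design is at most a constant times that of any admissible law of sensing radius $M$.

**Remark 2.** The platoon computations in [1] suggested roughly exponential convergence in the band size. By (15), the rate is $M^{-3/2}$ throughout the range $M\le N/4$. By (16), controller memory, high gain and nonlinear signaling cannot improve this order under sensing radius $M$.

## VII. Conclusion

For decoupled subsystems with matched disturbances, the worst-case price of closed-loop sparsity relative to local feedback was determined. On tori whose side is a multiple of $L+2M+1$ it equals $(1+\frac{2M}{L+1})^d$, and it is the same against static linear laws as against nonlinear laws with memory. For consensus and platoons with local error on long rings, no admissible law of the same radius has a smaller order of excess cost than the closed-loop design. Our extremal examples use subsystems of unbounded order. The best constant for a fixed subsystem order, and extensions to coupled dynamics, remain open.

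## Appendix A. Proofs of Lemmas

### A. Proof of Lemma 4.1

Under $W$, Itô's formula and the Riccati equation show that

$$\exp\Big(-\tfrac12\int_0^tx_U^TRx_U\,d\tau-\tfrac12x_U(t)^T\Pi(T-t)x_U(t)-\tfrac12\int_0^{T-t}\operatorname{tr}(B_U^T\Pi B_U)\,d\tau\Big)$$

is a local martingale. It is bounded by $1$, so it is a martingale. Comparing $t=0$ with $t=T$ gives

$$-2\log Z_U(R)=\int_0^T\operatorname{tr}(B_U^T\Pi B_U)\,d\tau .$$

The integrand converges to $\phi_U(R)$. ∎

### B. Proof of Lemma 4.2

On Wiener space define

$$\rho_n:=\exp\Big(\int_0^T\mu_n^Tdy_n-\tfrac12\|\mu_n\|^2\Big)\quad\text{on }\{\|\mu_n\|<\infty\},$$

and $\rho_n:=0$ elsewhere. The stochastic integral is defined by localization. Each $\rho_n$ is a function of $\{y_m:|m-n|\le M\}$. We claim that

$$dP/dW=\prod_n\rho_n. \tag{17}$$

Let $\mathbb P$ be the probability measure carrying the closed-loop solution. For $c>0$, let $\tau$ be the first time at which $\int_0^t|u|^2\ge c$, capped at $T$. Set

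$$d\tilde{\mathbb P}=\exp\Big(-\int_0^\tau u^Tdw-\tfrac12\int_0^\tau|u|^2dt\Big)d\mathbb P .$$

Novikov's condition holds. By Girsanov's theorem, $\tilde y(t):=w(t)+\int_0^{t\wedge\tau}u$ is a Brownian motion under $\tilde{\mathbb P}$.

The paths $y$ and $\tilde y$ agree up to time $\tau$. By causality, the events $\{\|\mu(y)\|^2<c\}$ and $\{\|\mu(\tilde y)\|^2<c\}$ coincide. On this event $y=\tilde y$ and $d\mathbb P/d\tilde{\mathbb P}=\prod_n\rho_n(\tilde y)$. Thus (17) holds on $\{\|\mu\|^2<c\}$. Let $c\to\infty$. The remaining set $\{\|\mu\|=\infty\}$ is $P$-null and the product vanishes on it, which proves (17).

For (a), since $\mathbb E\|u\|^2<\infty$,

$$D(P\|W)=\mathbb E\Big[\int_0^Tu^Tdw+\tfrac12\|u\|^2\Big]=\tfrac12\mathbb E\|u\|^2.$$

For (b), no ball of radius $M$ meets two of the sets $U_j$. So (17) can be grouped as $\prod_jf_j(y_{U_j},y_{U^c})$. Since $W$ is a product measure, the conditional law given $y_{U^c}$ is a product over $j$. ∎

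## Appendix B. Proof of Theorem 6.1

Put $\alpha=1/(2r)$, and let $g_n$ be the Fourier coefficients of $g(\theta)=(2-2\cos\theta)^\alpha$. For $n\ne0$ they are given by the classical formula (see [19])

$$g_n=-\frac{\Gamma(1+2\alpha)\sin\pi\alpha}{\pi}\cdot\frac{\Gamma(|n|-\alpha)}{\Gamma(|n|+1+\alpha)}. \tag{18}$$

These are negative, and $|g_n|$ is strictly decreasing in $|n|$ and asymptotic to a constant times $|n|^{-1-1/r}$. For $\alpha=1/2$, (18) reads $g_n=-1/(\pi(n^2-\frac14))$. On the ring, $(\Lambda^\alpha)_{nm}=\sum_{a\in\mathbb Z}g_{n-m+aN}$.

### A. The Closed-Loop Design

Let $h=2M+2\le N$. The matrix in Lemma 5.1 is the tridiagonal matrix with entries $(-1,2,-1)$ and size $h-1$. Its eigenvalues are $2-2\cos(a\pi/h)$ for $1\le a<h$. The squared central entry of the corresponding unit eigenvector is $2/h$ for odd $a$ and zero for even $a$. Hence

$$\frac{J_{\rm cl}(M)}{Nc_r}=\frac2h\sum_{a\text{ odd},\ 0<a<h}g(a\pi/h)=\sum_{a\in\mathbb Z}(-1)^ag_{ah}.$$

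(For $r=1$ and $M=1,2$, these values are twice those in Table I of [1]. The computation there omits the constant part of the objective orthogonal to the range of the inner factor.)

Subtracting $J_*/(Nc_r)=\sum_ag_{aN}$ gives

$$\frac{J_{\rm cl}(M)-J_*}{Nc_r}=2\sum_{a\ge1}(-1)^{a+1}|g_{ah}|+2\sum_{a\ge1}|g_{aN}|.$$

The alternating sum lies between $|g_h|-|g_{2h}|$ and $|g_h|$. Both are positive and of order $h^{-1-1/r}$. The last sum is positive and $O(N^{-1-1/r})$. This proves (15).

### B. Local Feedback

The centralized control depends on states that a subcontroller cannot see. We show that a local law must pay either for missing this dependence or for suppressing the fluctuations of those states.

*Step 1: completing the square.* Let $K=B^T\Pi_\infty$ be the centralized gain. Diagonalizing $\Lambda$ gives

$$Kx=\Lambda^{1/2}\xi\quad(r=1),\qquad Kx=\Lambda^{1/2}\xi+\sqrt2\,\Lambda^{1/4}\dot\xi\quad(r=2).$$

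Let $\mu$ be admissible with sensing radius $M$. Itô's formula for $x^T\Pi_\infty x$, together with the bound on $\mathbb E|x(T)|^2$, gives

$$\mathbb E\|u+Kx\|^2=\mathbb E\|z\|^2-TJ_*+O(1)\qquad(T\to\infty). \tag{19}$$

*Step 2: unseen blocks.* Let $k=\lfloor N/(4M)\rfloor\ge N/(8M)$. For $0\le j<k$ put

$$U_j=4Mj+\{1,\dots,M\},\qquad V_j=U_j+2M.$$

Write $K_j=K_{V_jU_j}$ and $Q_j=Q_{U_jU_j}$, where $Q$ is the weight on the full state.

The sets $U_j$ are separated, and each site of $V=\bigcup_jV_j$ is at distance more than $M$ from all of them. So $u_V$ is a function of $y_{U^c}$. Fix measurable versions of $m_j=\mathbb E[x_{U_j}\mid y_{U^c}]$. The argument for (6), applied to $(u+Kx)_V$, gives

$$\mathbb E\|u+Kx\|^2\ge\mathbb EF_0,\qquad F_0:=\sum_j\|K_j(x_{U_j}-m_j)\|^2. \tag{20}$$

Apply (2) with $F=\|C\xi\|^2+F_0$. By Lemma 4.2(a), (19) and (20),

$$2\,\mathbb E\|z\|^2-TJ_*+O(1)\ \ge\ -2\log Z_{\mathcal G}(Q)-2\log\mathbb E_{P^*}e^{-F_0/2}, \tag{21}$$

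where $dP^*=e^{-\|C\xi\|^2/2}dW/Z_{\mathcal G}(Q)$.

Condition $P^*$ on $y_{U^c}$. The blocks are then independent, because $Q_{U_iU_j}=0$ for $i\ne j$. Block $j$ has density proportional to $\exp(-\frac12\int x_{U_j}^TQ_jx_{U_j}dt)$ times the exponential of a continuous linear functional. The first factor defines a centered Gaussian measure, and the second only translates it. So (3) gives

$$\mathbb E_{P^*}e^{-F_0/2}\le\prod_j\frac{Z_{U_j}(Q_j+K_j^TK_j)}{Z_{U_j}(Q_j)}.$$

Insert this in (21), divide by $T$, and use Lemma 4.1 and translation invariance. We obtain

$$2\big(J(\mu)-J_*\big)\ge k\psi,\qquad\psi:=\phi_{U_0}(Q_0+K_0^TK_0)-\phi_{U_0}(Q_0). \tag{22}$$

*Step 3: estimating $\psi$.* Let $G=(\mathrm j\omega I-A_U)^{-1}B_U$. When $A_U$ is nilpotent and $(R,A_U)$ is observable,

$$\phi_U(R)=\frac1{2\pi}\int_{\mathbb R}\log\det(I+G^*RG)\,d\omega. \tag{23}$$

Indeed, by the return difference identity [18], the determinant equals $\prod_i(|\mathrm j\omega+p_i|^2/\omega^2)$, where the $-p_i$ are the LQR poles. The right side of (23) is then $\sum_ip_i=\operatorname{tr}(B_UB_U^T\Pi_\infty)$.

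The matrix $\Lambda_0:=\Lambda_{U_0U_0}$ is positive definite, so (23) applies to both weights in (22). It gives

$$\psi=\frac1{2\pi}\int_{\mathbb R}\log\det\Big(I+\hat K(\omega^{2r}I+\Lambda_0)^{-1}\hat K^*\Big)d\omega. \tag{24}$$

Here $\hat K$ is the $(V_0,U_0)$ block of $\Lambda^{1/2}$ for $r=1$, and of $\Lambda^{1/2}+\sqrt2\,\mathrm j\omega\Lambda^{1/4}$ for $r=2$. In both cases, (18) with $\alpha=1/2$ shows that every entry of $\operatorname{Re}\hat K$ is at most $-1/(9\pi M^2)$.

Let $e$ be the constant positive unit vector on $V_0$, and let $f_m=\sqrt{2/(M+1)}\,\sin(\pi m/(M+1))$ on $U_0$. Then $f$ is a unit eigenvector of $\Lambda_0$ with eigenvalue at most $\pi^2/M^2$. Its entries are positive, and $\sum_mf_m\ge1/\max_mf_m\ge\sqrt{M/2}$. Hence

$$|e^T\hat Kf|\ge\frac{\sqrt M\sqrt{M/2}}{9\pi M^2}\ge\frac1{40M}.$$

The integrand in (24) is therefore at least

$$\log\Big(1+\frac{(40M)^{-2}}{\omega^{2r}+\pi^2M^{-2}}\Big).$$

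This is positive everywhere, and it is at least $c_0:=\log(1+1/17600)$ for $|\omega|\le M^{-1/r}$. So $\psi\ge c_0M^{-1/r}/\pi$, and (22) yields

$$J(\mu)-J_*\ge\frac{c_0}{16\pi}\,N\,M^{-1-1/r}.$$

This proves (16). ∎
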